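\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{cite}
\usepackage[colorlinks]{hyperref}

\def\X{{\mathcal X}}
\def\Y{{\mathcal Y}}
\def\M{{\mathcal M}}
\def\R{\mathbb{R}}
\def\ib{\mathsf{IB}}
\def\kl{D_{\mathsf{KL}}}
\newcommand{\markov}{\mathrel{-}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{Cardinality Bounds for the Information Bottleneck:\\ An Elementary View}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Asoodeh and Calmon stated that the information bottleneck (IB) function of a source $X$ is always achieved by a variable with at most $|\X|$ values. This statement is false, so it cannot be proved as printed. Its sharp form is now known: the bound holds for binary sources (Tang and Chen), while $|\X|+1$ values can be necessary when $|\X|\geq 3$ (Benger, Asoodeh and Chen). We give a simpler, self-contained proof of this sharp form. The negative half follows from a single chain-rule identity, with no calculus, and comes out stronger than before: it covers every source distribution and every rate in $(0,H(X))$. The positive half follows from an exchange argument that needs no separating hyperplane. As a separate complement, we show that the bound $|\X|$ is also valid for every finite source when the target is binary.
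\end{abstract}

\tableofcontents

\section{Introduction}
Many learning tasks call for a short description of an observation $X$ that remains useful for predicting a target $Y$. The \textit{information bottleneck} \cite{TPB} measures both requirements by mutual information. A \textit{bottleneck variable} is any $T$ for which $Y\markov X\markov T$ is a Markov chain, and the best trade-off at rate $R\geq 0$ is
\begin{equation}\label{eq:IB}
\ib(R)\coloneqq \sup\big\{I(Y;T):~ Y\markov X\markov T,~ I(X;T)\leq R\big\}.
\end{equation}
To compute \eqref{eq:IB}, one has to know how many values $T$ needs. Witsenhausen and Wyner \cite{WW} showed that $|\X|+1$ are enough. The headline result of Asoodeh and Calmon \cite[Theorem 9]{AC} asserts that $|\X|$ are enough, whatever the joint distribution and the rate.

That assertion fails for $|\X|\geq 3$ \cite{BAC} and holds for $|\X|=2$ \cite{TC}. We therefore cannot prove it in its original generality. We prove its sharp corrected form, Theorem~\ref{thm:main}, and we use no result of these papers without proving it. Our contributions are as follows.
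\begin{itemize}
\item For every source with at least three symbols, we construct a target for which $\ib(R)=R/2$ and the only optimal bottleneck variable is an erasure of $X$. Hence $|\X|+1$ values are needed at every rate in $(0,H(X))$. The proof uses only the chain rule and the non-negativity of mutual information.
\item For binary sources, we show directly that a bottleneck variable with three posteriors can be improved at the same rate, by partly merging two neighboring posteriors and partly splitting the middle one.
\item We enlarge the range in which the assertion of \cite{AC} is known to be true, by proving it for binary targets (Theorem~\ref{thm:target}). The proof of Theorem~\ref{thm:main} does not depend on this addition.
\end{itemize}

\subsection{Related Work}
The description of $T$ by its posteriors and the bound $|\X|+1$ go back to \cite{WW}. For the Lagrangian form of \eqref{eq:IB}, $|\X|$ values suffice \cite{HT}. We include the standard Carath\'eodory argument behind these facts for completeness.

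Benger, Asoodeh and Chen \cite{BAC} observed that the Lagrangian bound says nothing about the interior of a linear piece of $\ib$. They showed that a uniform source with a Hamming channel needs $|\X|+1$ values at small rates. Their proof imports two results of Witsenhausen \cite{W74}: a description of the inputs that minimize the output entropy at a given input entropy, and the strict convexity of the associated curve near rate zero. It then identifies $\ib$ with the concave envelope of that curve. Our example needs none of these steps. It shares with theirs the final count, in which the prior appears as a posterior along with $|\X|$ others. In exchange, it has a larger target alphabet, and it does not recover their formula for Hamming channels. The identity we use is the familiar superadditivity of mutual information for independent variables. A target that reveals one of two coordinates at random, examined at slope $1/2$, also appears in the NP-hardness proof of Bruno and Vaccaro \cite{BV}.

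Tang and Chen \cite{TC} settled the binary source. Their key observation is that the ratio of the second derivatives of the output and input entropies is concave. We keep this observation, which is their identity \eqref{eq:rho} below. The rest of their proof separates two convex sets in $\R^3$, determines the signs of the separating coefficients, counts minimizers with the help of the identity theorem for polynomials, and treats a degenerate case by a separate construction. We replace all of this by one exchange of probability mass and a continuity remark.

For binary targets, Tang and Han \cite{TH} obtained the bound $k+1$ for a variant of \eqref{eq:IB}, where $k$ is the number of distinct rows of $P_{Y|X}$. As noted in \cite{TC}, their argument also applies to $\ib$. Theorem~\ref{thm:target} lowers this bound to $k$, which to our knowledge is new. Its proof combines the envelope method of \cite{WW}, the exponential form of optimal posteriors known from \cite{TPB} and from rate-distortion theory \cite{Berger}, and the classical derivation of Descartes' rule of signs from Rolle's theorem. Zero counting has been used before to bound the support of optimal distributions, see e.g.\ \cite{YDPS}.

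\subsection{Notation}
Logarithms are natural and $h$ is the binary entropy function. Alphabets are finite (but see Remark~\ref{rem:general}). We put $n\coloneqq|\X|\geq 2$, assume $P_X(x)>0$ for all $x$, and write $W\coloneqq P_{Y|X}$. The output distribution of $W$ under the input distribution $Q$ is $QW$.

A bottleneck variable has \textit{weights} $\lambda_t\coloneqq P_T(t)>0$ and \textit{posteriors} $Q_t\coloneqq P_{X|T=t}$, which satisfy
\begin{equation}\label{eq:post}
\sum_t\lambda_tQ_t=P_X,\qquad H(X|T)=\sum_t\lambda_tH(Q_t),\qquad H(Y|T)=\sum_t\lambda_tH(Q_tW).
\end{equation}
Conversely, any weights and distributions satisfying the first equation define a bottleneck variable, through $P_{T|X}(t|x)=\lambda_tQ_t(x)/P_X(x)$. Values of $T$ with equal posteriors can be identified without affecting \eqref{eq:post}. We call $T$ \textit{optimal} if it achieves \eqref{eq:IB}, and we let $\M$ be the set of all pairs $(I(X;T),I(Y;T))$.

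\section{Cardinality Bounds: Validity and Tightness}\label{sec:main}
In this section we state the corrected bound and the two lemmas behind it, and then turn to binary targets. All proofs are in the Appendix.

\begin{theorem}[Sharp cardinality bound]\label{thm:main}
Fix any source distribution $P_X$ on $n$ symbols.
\begin{itemize}
\item[(i)] For every $W$ and $R\geq0$, some optimal $T$ takes at most $n+1$ values. Every extreme point of $\M$ is achieved with at most $n$ values.
\item[(ii)] If $n=2$, then for every $W$ and $R\geq 0$ some optimal $T$ takes at most two values.
\item[(iii)] If $n\geq3$, there is a channel $W$ such that, for all $R\in(0,H(X))$, every optimal $T$ takes at least $n+1$ values.
\end{itemize}
\end{theorem}

The range of rates in (iii) cannot be enlarged, since a constant is optimal at $R=0$ and $T=X$ is optimal at $R=H(X)$. The statement on extreme points in (i) is what the argument of \cite{AC} establishes. That argument passes to other points by averaging channels $P_{T|X}$ over a common output alphabet. However, mutual information is convex in the channel and not affine. Time-sharing in general requires $T$ to record which channel was used, and this enlarges its alphabet.

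Let $\ib(R,N)$ denote \eqref{eq:IB} with $T$ restricted to $N$ values. The feasible matrices $P_{T|X}$ form a compact set that does not depend on $W$, and $I(Y;T)$ is uniformly continuous in $(P_{T|X},W)$. Hence $\ib(R,N)$ is attained and is continuous in $W$. Part (i) says that $\ib(R)=\ib(R,n+1)$. Consequently,
\begin{equation}\label{eq:closed}
\text{for fixed $P_X$, $R$ and $N$, the set of channels $W$ with $\ib(R)=\ib(R,N)$ is closed.}
\end{equation}
This lets us ignore degenerate channels when proving upper bounds.

\subsection{Binary Sources}
Let $\X=\{0,1\}$ and identify a posterior $Q$ with the number $q=Q(1)$. Put $g(q)\coloneqq H(QW)$. For an interval $K=[u,v]\subset[0,1]$ with $u<v$, define
$$J_f(K)\coloneqq f\Big(\frac{u+v}{2}\Big)-\frac{f(u)+f(v)}{2},\qquad\text{and}\qquad \sigma(K)\coloneqq\frac{J_g(K)}{J_h(K)}.$$
Note that $J_h(K)>0$. To \textit{split} on $K$ by an amount $\delta$ is to remove weight $\delta/J_h(K)$ from the midpoint of $K$ and share it equally between the endpoints. To \textit{merge} on $K$ is to do the reverse. Both operations preserve the mean of the posteriors. By \eqref{eq:post}, they change the pair $(I(X;T),I(Y;T))$ by
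\begin{equation}\label{eq:moves}
+\,\delta\,(1,\sigma(K))\quad\text{(split)},\qquad\qquad -\,\delta\,(1,\sigma(K))\quad\text{(merge)}.
\end{equation}
The slope $\sigma(K)$ is governed by the curvature ratio introduced in \cite{TC}.

\begin{lemma}\label{lem:slope}
Suppose that $W$ has positive entries and distinct rows. Then $\rho\coloneqq g''/h''$ is continuous and strictly concave on $(0,1)$. For every $K$, we have $\sigma(K)=\rho(\xi)$ for some $\xi$ in the interior of $K$.
\end{lemma}

Given three posteriors, we can therefore save rate by merging where $\rho$ is lower, and spend it by splitting where $\rho$ is higher. This is the idea of Theorem~\ref{thm:main}(ii).

\subsection{Non-Binary Sources}
For each $j\in\X$, let $X_j'$ have the distribution of $X$ given $X\neq j$, independently of everything else. Define
$$A_j\coloneqq 1_{\{X=j\}},\qquad\text{and}\qquad B_j\coloneqq\begin{cases}X,& X\neq j,\\ X_j',& X=j.\end{cases}$$
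Let $Y$ reveal the name and the value of one of these $2n$ variables, chosen uniformly and independently of everything else. This defines a channel $W$ with $n(n+1)$ outputs.

\begin{lemma}\label{lem:identity}
For this channel, every bottleneck variable satisfies
\begin{equation}\label{eq:identity}
I(Y;T)=\frac12 I(X;T)-\frac1{2n}\sum_{j\in\X}I(A_j;B_j|T).
\end{equation}
If $n\geq3$, the sum vanishes if and only if every posterior of $T$ is either $P_X$ or a point mass.
\end{lemma}

Thus an optimal $T$ must reveal either everything or nothing about $X$. This takes $n+1$ values and gives Theorem~\ref{thm:main}(iii). By \eqref{eq:closed}, the failure of the bound $n$ at a given rate persists for all nearby channels, including channels with positive entries.

\begin{remark}\label{rem:general}
The bounds $n+1$ in (i) and $2$ in (ii) remain valid when $Y$ and $T$ range over arbitrary alphabets. Indeed, $I(Y;T)$ is the supremum of its values over finite quantizations of $Y$ and $T$ \cite[Section 8.5]{CT}, and quantizing $T$ does not increase $I(X;T)$. So $\ib(R)=\ib(R,N)$ carries over. The latter is still attained, because $H(T)-H(T|Y)$ is continuous in $P_{T|X}$ by bounded convergence.
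\end{remark}

\subsection{Binary Targets}
By Theorem~\ref{thm:main}(iii), no assumption on $P_X$ alone can restore the bound $n$ when $n\geq3$. An assumption on the target can.

\begin{theorem}\label{thm:target}
Let $\Y=\{0,1\}$, and let $k\leq n$ be the number of distinct values of $W(1|x)$, $x\in\X$. Then for every $R\geq0$, some optimal $T$ takes at most $k$ values.
\end{theorem}

\section{Summary and Concluding Remarks}
For a fixed source, the number of values required in the worst case over targets and rates is $2$ if $|\X|=2$ and $|\X|+1$ if $|\X|\geq3$. We derived the first fact from the exchange \eqref{eq:moves} and the second from the identity \eqref{eq:identity}. Together with Theorem~\ref{thm:target}, this shows that the bound stated in \cite{AC} is correct whenever $X$ or $Y$ is binary. A full description of the joint distributions for which it is correct, asked for in \cite{TC}, remains open.

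\appendices
\section{Proofs from Section~\ref{sec:main}}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Suppose that $T$ takes $m>n$ values. Then $\sum_tv_tQ_t=0$ for some non-zero $v\in\R^m$. Summing over $x$ gives $\sum_tv_t=0$, so $v$ has entries of both signs. The numbers $s$ with $\lambda+sv\geq0$ thus form a compact interval with $0$ in its interior. For each such $s$, the weights $\lambda+sv$ and the posteriors $Q_t$ define a bottleneck variable $T_s$. By \eqref{eq:post}, the pair $(I(X;T_s),I(Y;T_s))$ is affine in $s$. At both ends of the interval, $T_s$ takes fewer than $m$ values.

If $m>n+1$, we can also require $\sum_tv_tH(Q_t)=0$. Then $I(X;T_s)$ is constant, and $I(Y;T_s)\geq I(Y;T)$ at one of the ends. Repeating this step gives $\ib(R)=\ib(R,n+1)$, which is attained. If the pair of $T$ is an extreme point of $\M$, then it is constant in $s$ for any choice of $v$, and the step can be repeated until $m\leq n$.
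\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:slope}]
Write $a_y=W(y|0)$, $b_y=W(y|1)$ and $w_y=(1-q)a_y+qb_y$. We have $h''=-1/(q(1-q))$ and $g''=-\sum_y(b_y-a_y)^2/w_y$. Since $q(1-q)(b_y-a_y)^2=(w_y-a_y)(b_y-w_y)$, it follows that
\begin{equation}\label{eq:rho}
\rho(q)=\sum_y\Big(a_y+b_y-w_y-\frac{a_yb_y}{w_y}\Big)=1-\sum_y\frac{a_yb_y}{(1-q)a_y+qb_y}.
\end{equation}
Each term of the last sum is convex in $q$, and strictly convex when $a_y\neq b_y$. This proves the first claim.

The function $f=g-\sigma(K)h$ has $J_f(K)=0$, so it is neither strictly convex nor strictly concave on $K$. Hence the continuous function $f''=(\rho-\sigma(K))h''$ vanishes at an interior point of $K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
The case $|\Y|=1$ is trivial. Otherwise, by \eqref{eq:closed}, we may assume that $W$ has positive entries and distinct rows. Take an optimal $T$, and suppose that it has three posteriors $q_1<q_2<q_3$.

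By strict concavity, $\rho<\rho(q_2)$ throughout $(q_1,q_2)$ or throughout $(q_2,q_3)$. Let $K$ be the closure of such an interval, so that $\sigma(K)<\rho(q_2)$ by Lemma~\ref{lem:slope}. By the same lemma, a sufficiently short interval $K'$ centered at $q_2$ has $\sigma(K')>\sigma(K)$.

Now merge on $K$ and split on $K'$, both by the amount $\delta$. This is possible for small $\delta>0$, because weight is removed only from posteriors among $q_1,q_2,q_3$. By \eqref{eq:moves}, $I(X;T)$ is unchanged, while $I(Y;T)$ increases by $\delta(\sigma(K')-\sigma(K))>0$. This contradicts optimality. Hence $T$ has at most two distinct posteriors.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:identity}]
Given either value of $A_j$, the variable $B_j$ is distributed as $X_j'$. So $A_j$ and $B_j$ are independent. Moreover, $(A_j,B_j)$ determines $X$ and is independent of $T$ given $X$. Therefore
$$I(X;T)=I(A_j,B_j;T)=H(A_j)+H(B_j)-H(A_j,B_j|T)=I(A_j;T)+I(B_j;T)+I(A_j;B_j|T).$$
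The definition of $Y$ gives $I(Y;T)=\frac1{2n}\sum_j[I(A_j;T)+I(B_j;T)]$, and \eqref{eq:identity} follows.

The sum in \eqref{eq:identity} vanishes exactly when, for every posterior $Q$ and every $j$, the variables $A_j$ and $B_j$ are independent under $X\sim Q$. This holds for $Q=P_X$, as we just saw. It holds for a point mass, because $A_j$ is then constant.

Conversely, suppose that it holds for $Q$ and that $Q$ is not a point mass. There are at least two symbols $j$ with $0<Q(j)<1$. For each of them, $B_j$ has the same distribution given $A_j=0$ as given $A_j=1$. This says that $Q(\cdot\,|X\neq j)=P_X(\cdot\,|X\neq j)$, so $Q/P_X$ is constant on $\X\setminus\{j\}$. Two such sets cover $\X$, and they intersect because $n\geq3$. Hence $Q=P_X$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
Use the channel of Lemma~\ref{lem:identity}. By \eqref{eq:identity}, $\ib(R)\leq R/2$. Equality is achieved by the variable that equals $X$ with probability $R/H(X)$ and an erasure symbol otherwise. So every optimal $T$ has $I(X;T)=R$, and each of its posteriors is $P_X$ or a point mass.

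Let $\theta$ be the total weight of the point masses. Then $R=\theta H(X)$, so $0<\theta<1$. Since $\theta<1$, the posterior $P_X$ occurs. By \eqref{eq:post}, the weighted point masses add up to $\theta P_X$, so all $n$ of them occur as well.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:target}]
The case $R=0$ is trivial, so let $R>0$. Put $p_x=W(1|x)$ and $p_Q=\sum_xQ(x)p_x$. Replacing $p_x$ by $\varepsilon+(1-2\varepsilon)p_x$ for small $\varepsilon>0$ preserves $k$, so by \eqref{eq:closed} we may assume $0<p_x<1$. Let $T$ be optimal.

If $I(Y;T)=I(X;Y)$, then $I(X;Y|T)=0$, and so $p_X=\Pr(Y=1|T)$ almost surely. The $k$-valued variable $p_X$ is then a function of $T$ with $I(Y;p_X)=I(X;Y)$, and it is optimal.

Assume now that $\ib(R)<I(X;Y)$. The function $\ib$ is non-decreasing, is concave by time-sharing, and reaches $I(X;Y)$. Hence it has a supporting line at $R$ with a positive slope $1/\gamma$. It follows that $T$ minimizes
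$$\gamma H(Y|T)-H(X|T)=\sum_t\lambda_tF(Q_t),\qquad\text{where}\qquad F(Q)\coloneqq\gamma h(p_Q)-H(Q),$$
among all bottleneck variables. The minimum is the value of the lower convex envelope of $F$ at $P_X$. As $P_X$ is interior to the simplex, the envelope has a supporting affine function there, which we write as $L(Q)=\sum_xQ(x)\log c_x$ with $c_x>0$. Thus $F\geq L$ everywhere, with equality at every posterior of $T$.

For $y\in(0,1)$, define a distribution $Q^y$ and its normalizing constant $Z(y)$ by
$$Q^y(x)\coloneqq\frac{c_x\,y^{\gamma p_x}(1-y)^{\gamma(1-p_x)}}{Z(y)}.$$
Let $d(\cdot\|\cdot)$ be the binary divergence. Expanding the logarithm gives, for all $Q$,
$$\kl(Q\|Q^y)-\log Z(y)=F(Q)-L(Q)+\gamma\, d(p_Q\|y).$$
The choice $Q=Q^y$ shows that $Z\leq1$. If $Q$ is a posterior of $T$ and $y=p_Q$, the right side vanishes, so $Z(y)=1$ and $Q=Q^y$. Hence $m$ distinct posteriors give $m$ distinct solutions of $Z(y)=1$. In the variable $z=y/(1-y)$, these are zeros of the non-negative function
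$$f(z)\coloneqq(1+z)^\gamma\,(1-Z(y))=(1+z)^\gamma-\sum_xc_xz^{\gamma p_x}.$$
So $f$ has at least $2m$ zeros in $(0,\infty)$, counted with multiplicity.

For each of the $k$ distinct exponents $\alpha=\gamma p_x$, apply in turn the operator
$$\phi\mapsto z\phi'-\alpha\phi=z^{\alpha+1}(z^{-\alpha}\phi)'.$$
By Rolle's theorem, each application loses at most one zero in $(0,\infty)$. The operator annihilates $z^\alpha$ and multiplies any other power of $z$ by a constant. For a polynomial $\pi$, it maps $(1+z)^{\gamma-i}\pi(z)$ to
$$(1+z)^{\gamma-i-1}\big[(\gamma-i)z\pi+(1+z)(z\pi'-\alpha\pi)\big].$$
The bracket is a polynomial of degree at most $\deg\pi+1$, with constant term $-\alpha\pi(0)$. After $k$ steps, $f$ has therefore become $(1+z)^{\gamma-k}$ times a polynomial of degree at most $k$. This polynomial is non-zero, because every $\alpha$ is positive. Hence $2m-k\leq k$, that is, $m\leq k$.
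\end{proof}

\end{document}
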